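# Gaussian Process Likelihoods in Less Than One Matrix–Vector Product: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods evaluate the Gaussian process log-marginal likelihood through products with an $n\times n$ kernel matrix. Preconditioning lowers the number of products, but each still costs $n^2$. We show that even one full product is unnecessary, and we determine the true cost. Fix the quality of the preconditioner and the target accuracy, and let $m$ be the Krylov depth at which the best polynomial quadrature reaches that accuracy. After setting up the preconditioner, the likelihood can be estimated in time $\tilde O(n^{2-1/m})$. Conversely, every adaptive randomized algorithm needs $\tilde\Omega(n^{2-1/m})$ kernel evaluations. The same law holds for quadratic forms in any continuous matrix function. With no assumption on the spectrum, we estimate the likelihood and its gradient to any fixed accuracy per data point, and optimize finitely many hyperparameters, in time $O(n^2/\log n)$. In that generality, no algorithm for the likelihood saves more than a polylogarithmic factor.

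## 1 Introduction

Training a Gaussian process (GP) means maximizing its log-marginal likelihood $\mathcal L$ over the kernel hyperparameters. For $n$ observations, each evaluation involves the inverse and the determinant of a dense $n\times n$ matrix.

**Likelihood Evaluation by Krylov Methods.** Large-scale implementations use conjugate gradients and stochastic Lanczos quadrature (Ubaru et al., 2017; Gardner et al., 2018). Wenger et al. (2022) showed that one preconditioner can reduce both the number of iterations and the number of random probes. Cortinovis & Toni (2026) showed that a single probe often suffices. What remains is the factor $n^2$ for a product with the kernel matrix.

**Obstacles to Going Below $n^2$.** Discarding the residual of a low-rank preconditioner can bias $\mathcal L$ by order $n$. Subsampling the data also fails. Suppose all points have unit variance and label $1$, one point has covariance $1/(2\sqrt n)$ with every other point, and the rest are uncorrelated. Deleting that one point changes $\mathcal L$ by order $n$. Finally, a matrix–vector product computed from a vanishing fraction of the entries can have an error much larger than the product itself.

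**Contributions.** Such an error is harmless if it is unbiased and spread over all directions. Starting from this observation, we prove

- (a) *an exact exponent for matrix quadrature*: a quadratic form that calls for $m$ Krylov products has time and query complexity $n^{2-1/m}$, up to logarithms (Theorem 2); and
- (b) *an exact exponent for the log-marginal likelihood*, given in closed form by the accuracy and the preconditioner quality (Theorem 3, Table 1).

When no good low-rank preconditioner is available, we give

- (c) *an $o(n^2)$-time algorithm for every bounded kernel and all labels*, which is optimal up to logarithms (Theorem 4) and extends to gradients and hyperparameter optimization (Corollary 1).

## 2 Background

### 2.1 Gaussian Processes

Let $K\succeq0$ be the kernel matrix, $y\in\mathbb R^n$ the labels and $\hat K=K+\sigma^2I$. Then

$$\mathcal L=-\tfrac12\big(y^\top\hat K^{-1}y+\log\det\hat K+n\log2\pi\big).$$

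**Cost Model.** An algorithm receives $y$ and $\sigma$, and may evaluate entries of $K$ adaptively at unit cost. Time counts exact real operations, with dense factorizations charged their usual cubic cost. Algorithms succeed with probability at least $2/3$. Norms are Euclidean or spectral, and logarithms are natural. We take $n\to\infty$ with $\varepsilon,\kappa,\sigma$ and the function $f$ fixed. Constants may depend on these, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

### 2.2 Numerical Toolbox

**Preconditioning.** A preconditioner $\hat P=\sigma^2I+LL^\top$ with $L\in\mathbb R^{n\times\ell}$ and $\ell\le n$ has *quality* $\kappa>1$ if

$$0\preceq K-LL^\top\preceq(\kappa-1)\sigma^2I.\tag{1}$$

Partial Cholesky and Nyström factors satisfy the left inequality automatically. We allow $\ell=0$. Put

$$W=\sigma\hat P^{-1/2},\qquad \Delta=\frac{K-LL^\top}{(\kappa-1)\sigma^2},\qquad B=W\Delta W.$$

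All three have norm at most one. The preconditioned matrix

$$M=\hat P^{-1/2}\hat K\hat P^{-1/2}=I+(\kappa-1)B$$

has spectrum in $[1,\kappa]$. In time $O(n\ell^2)$, a thin SVD of $L$ gives $\log\det\hat P$, a representation of $W$, and a factorization $W^2=I-VV^\top$ with $V\in\mathbb R^{n\times\ell}$ and $\|V\|\le1$.

**Polynomial Quadrature.** The $m$ products $Mx,\dots,M^mx$ determine $x^\top q(M)x$ for every polynomial $q$ of degree at most $2m$. They therefore give $x^\top f(M)x$ to within $E_{2m}(f)\|x\|^2$, where

$$E_k(f)=\min_{\deg q\le k}\ \max_{[1,\kappa]}|f-q|.$$

We write $T_k$ for the Chebyshev polynomials and define

$$\varepsilon_k(\kappa)=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\rho^k}{1+\rho^{2k}},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The Chebyshev residual polynomial gives a $q$ of degree $k-1$ with

$$|1-tq(t)|\le\varepsilon_k(\kappa)\le2e^{-2k/\sqrt\kappa}\qquad(1\le t\le\kappa).\tag{2}$$

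**Sparsification.** The random vector $\mathcal S_\tau(z)$ keeps each coordinate independently with probability $\pi_i=\min\{1,z_i^2/\tau\}$ and divides it by $\pi_i$. The zero vector is mapped to zero. Thus

$$\mathbb E\,\mathcal S_\tau(z)=z,\qquad\operatorname{Cov}\mathcal S_\tau(z)\preceq\tau I,\qquad\mathbb E|\operatorname{supp}\mathcal S_\tau(z)|\le\|z\|^2/\tau.\tag{3}$$

## 3 Quadratic Form Estimation

### 3.1 Sampled Krylov Iteration

Sparsifying a unit vector to about $b$ coordinates can raise its squared norm to $n/b$. Yet it adds variance only $1/b$ in any fixed direction. After $m$ sparsifications the variance of a linear functional is about $(n/b)^m/n$, so $b\approx n^{1-1/m}$ suffices.

Moreover, one sparsification can serve two products. We sample $\mathcal S_\tau(\Delta x)$ without forming $\Delta x$, and then multiply this sparse vector by $\Delta$.

**Theorem 1** (Sampled Krylov Iteration). *Assume (1), and let $\max\{1,\ell\}\le b\le n$ and $k\le2m$. For every $x$ there is an unbiased estimator of $x^\top B^kx$ with variance at most*

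$$\frac1n\Big(\frac{4n}b\Big)^m\|x\|^4.$$

*After the $O(n\ell^2)$ setup it can be computed, except with probability $m/n$, in expected time $O(mnb\log^2n)$.*

*Proof.* See Section S1.

### 3.2 The Exact Exponent

No other use of the matrix entries gives a better exponent.

**Theorem 2** (Complexity of Matrix Quadrature). *Let $f$ be continuous on $[1,\kappa]$, let $m\ge1$, and suppose*

$$E_{2m}(f)<\varepsilon<E_{2m-2}(f).$$

*Under (1), $x^\top f(M)x$ can be estimated to within $\varepsilon\|x\|^2$ in time $\tilde O(n^{2-1/m}+n\ell^2)$. Every algorithm with this guarantee needs $\Omega(n^{2-1/m}/\log^5n)$ kernel evaluations in the worst case, already for $\ell=0$.*

*Proof.* See Section S1 for the upper bound and Section S3 for the lower bound.

**Comparison with Existing Results.** The closest analogue is $k$-fold Forrelation, a particular product of known Hadamard matrices and unknown signs. Its query complexity is $\tilde\Theta(n^{1-1/k})$ (Bravyi et al., 2021; Bansal & Sinha, 2021). We take the idea of repeated sparsification from Bravyi et al.; see also Lim & Weare (2017). Sparsifying before each of the $2m$ products would give only $n^{2-1/(2m)}$. Montanaro & Shao (2024) relate approximate degree to query complexity for sparse matrices. Theorem 2 treats dense matrices, and its upper and lower bounds change exponent at the same values of $\varepsilon$.

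## 4 Sublinear GP Hyperparameter Optimization

### 4.1 Log-Marginal Likelihood

We use the decomposition $\log\det\hat K=\log\det\hat P+\operatorname{tr}\log M$ analyzed by Wenger et al. (2022). Theorem 1 is applied to the labels and to one random probe.

**Theorem 3** (Complexity of the Log-Marginal Likelihood). *Let $\varepsilon\le1/4$ and $m\ge1$ satisfy*

$$\varepsilon_{2m+1}(\kappa)<\varepsilon<\varepsilon_{2m-1}(\kappa).$$

*Given a preconditioner of quality $\kappa$, one can compute in time $\tilde O(n^{2-1/m}+n\ell^2)$ an estimate with*

$$\boxed{\ \mathbb P\Big(|\hat{\mathcal L}-\mathcal L|\le\tfrac\varepsilon2\big(n+y^\top\hat K^{-1}y\big)\Big)\ge\tfrac23.\ }$$

*Every algorithm with this guarantee needs $\Omega(n^{2-1/m}/\log^5n)$ kernel evaluations in the worst case, already for $\ell=0$.*

*Proof.* See Sections S1 and S3.

For labels drawn from the model, $y^\top\hat K^{-1}y\approx n$, so the error is about $\varepsilon$ per data point. For large $\kappa$ and small $\varepsilon$, we have $m\approx\frac14\sqrt\kappa\log(2/\varepsilon)$. The preconditioner therefore determines the exponent of $n$.

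**Table 1.** *The optimal exponent $2-1/m$.* Any method that forms a full product has exponent at least $2$.

| | $\varepsilon=10^{-1}$ | $\varepsilon=10^{-2}$ | $\varepsilon=10^{-3}$ |
|---|---|---|---|
| $\kappa=2$ | $1$ | $3/2$ | $3/2$ |
| $\kappa=10$ | $3/2$ | $7/4$ | $11/6$ |
| $\kappa=100$ | $13/7$ | $25/13$ | $37/19$ |

### 4.2 A Preconditioner for Every Kernel

In high dimension, constant quality can require a rank proportional to $n$. However, $O(n/\log n)$ random points always give a feature-space preconditioner with condition number $O(\log^2n)$. The resulting polynomial degree is a small multiple of $\log n$, which sampled products can still sustain.

**Theorem 4** (Arbitrary Kernels and Labels). *Fix $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2]$. For every $K\succeq0$ with $K_{ii}\le1$ and every $y$, one can compute an estimate with*

$$\boxed{\ \mathbb P\Big(|\hat{\mathcal L}-\mathcal L|\le\tfrac\varepsilon2\big(n+\|y\|^2/\sigma^2\big)\Big)=1-o(1)\ }$$

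*using $O(n^2/\log^2n)$ kernel evaluations and $O(n^2/\log n)$ time. For $\varepsilon\le1/30$, attaining this error with probability $2/3$ requires $\Omega(n^2/\log^{14}n)$ evaluations in the worst case.*

*Proof.* See Section S4 for the upper bound and Section S3 for the lower bound.

### 4.3 Derivative and Maximizer

Let $\theta$ range over a fixed compact box. Suppose that $(K_\theta)_{ii}\le1$ and $0<\sigma_0\le\sigma_\theta\le1$. Suppose also that, for a fixed $\beta$ and all unit directions $v$,

$$\pm\partial_v\hat K_\theta\preceq\beta\hat K_\theta,\qquad\pm\partial_v^2\hat K_\theta\preceq\beta^2\hat K_\theta.\tag{4}$$

Matérn kernels of fixed smoothness and input dimension satisfy (4) on every dataset, when parametrized by the logarithms of their scales and noise. The reason is that their log spectral density has bounded first and second derivatives in these parameters.

**Corollary 1.** *Let $s_y=n+\|y\|^2/\sigma_0^2$. In time $O(n^2/\log n)$ one can estimate $\nabla\mathcal L(\theta)$ to within $\varepsilon s_y$, and find $\hat\theta$ with*

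$$\mathcal L(\hat\theta)\ge\max_\theta\mathcal L(\theta)-\varepsilon s_y.$$

*If rank-$\ell$ preconditioners of a fixed quality are supplied for all $\theta$, the time is $\tilde O(n^{2-c}+n\ell^2)$ for a constant $c>0$.*

*Proof.* See Section S5.

### 4.4 Algorithm

**Algorithm 1** (Sampled Double Product). *Input:* a vector $v$ and a budget $b$.

1. Set $x\gets Wv$.
2. Sample $s\gets\mathcal S_{\|x\|^2/b}(\Delta x)$ using Lemma S2, without forming $\Delta x$.
3. Set $w\gets VV^\top s$ and sample $s'\gets\mathcal S_{\|w\|^2/b}(w)$.
4. Return $Ws$ as an estimate of $Bv$, and $W\Delta(s-s')$ as an estimate of $B^2v$.

**Computational Complexity.** Step 2 costs $O(nb\log^2n)$ in expectation. Step 4 reads at most $2b$ kernel columns in expectation. The remaining work is $O(n\ell+n)$.

### 4.5 Related Work

Fernandez et al. (2019) prove kernel query lower bounds for computing the ridge regression solution vector. Backurs et al. (2017) prove conditional hardness at superpolynomially small error. Neither result covers a scalar at constant accuracy. Density estimation gives subquadratic algorithms for other tasks with specific kernels (Shah et al., 2025).

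Spectral sums have been estimated from samples (Kong & Valiant, 2017), from random entries (Khetan & Oh, 2017), from randomized products (Adams et al., 2018) and from linear sketches (Yang, 2026). The likelihood also depends on how the labels align with the eigenvectors, which is why our algorithms sample adaptively.

Theorem 4 balances a logarithmic degree against exponentially growing variance, as in estimating the number of distinct elements (Wu & Yang, 2018). Its preconditioner combines subsampling in feature space (Rudi et al., 2017) with recursion (Spielman & Teng, 2014).

Our lower bound resembles information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020), where the observation graph is fixed in advance. Lemma S3 allows the graph to be chosen adaptively.

## 5 Conclusion

At fixed accuracy, a GP likelihood that calls for $m$ Krylov products costs $n^{2-1/m}$ up to logarithms. For every bounded kernel it is asymptotically cheaper than reading the kernel matrix.

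These results are asymptotic and we report no experiments. The constants in Theorem 4 are very large. The lower bounds concern black-box kernels and worst-case labels, so they leave room for methods that exploit the geometry of the inputs. We do not determine the exponent of the log-determinant alone, or the power of $\log n$ in Theorem 4.

## References

- Abbe, E., Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- Adams, R. P., et al. Estimating the spectral density of large implicit matrices. arXiv:1802.03451, 2018.
- Andoni, A., Krauthgamer, R., Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.
- Backurs, A., Indyk, P., Schmidt, L. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. arXiv:1704.02958, 2017.
- Bansal, N., Sinha, M. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.
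- Bravyi, S., Gosset, D., Grier, D., Schaeffer, L. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.
- Cortinovis, A., Toni, D. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778, 2026.
- Fernandez, M., Woodruff, D. P., Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.
- Fisher, M. E. Critical temperatures of anisotropic Ising lattices II. *Phys. Rev.*, 1967.
- Gardner, J. R., et al. GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.
- Khetan, A., Oh, S. Spectrum estimation from a few entries. arXiv:1703.06327, 2017.
- Kong, W., Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- Lim, L.-H., Weare, J. Fast randomized iteration. *SIAM Review*, 2017.
- Montanaro, A., Shao, C. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.
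- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Polyanskiy, Y., Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.
- Rudi, A., Carratino, L., Rosasco, L. FALKON: an optimal large scale kernel method. *NeurIPS*, 2017.
- Shah, R., Silwal, S., Xu, H. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.
- Spielman, D. A., Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Ubaru, S., Chen, J., Saad, Y. Fast estimation of $\operatorname{tr}(f(A))$ via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.*, 2017.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
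- Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P., Gardner, J. R. Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*, 2022.
- Wu, Y., Yang, P. Sample complexity of the distinct elements problem. *Math. Stat. Learn.*, 2018.
- Yang, L. F. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

# Supplementary Material

Section S1 analyzes the sampled iteration. Sections S2 and S3 prove all lower bounds. Section S4 treats arbitrary kernels, and Section S5 proves Corollary 1. Throughout, $n$ is sufficiently large.

## S1 Sampled Krylov Iteration

**Lemma S1** (Composition). *Let $v_j$ and $N_j\ge0$ be adapted to a filtration $(\mathcal F_j)$, with $v_0$ and $N_0$ deterministic. Suppose that, for deterministic matrices with $\|C_j\|\le1$,*

$$\mathbb E[v_{j+1}\mid\mathcal F_j]=C_jv_j,\qquad\operatorname{Cov}(v_{j+1}\mid\mathcal F_j)\preceq\gamma N_jI,\qquad\mathbb E[N_{j+1}\mid\mathcal F_j]\le\nu N_j.$$

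*Then $\mathbb Ev_k=C_{k-1}\cdots C_0v_0$ and $\operatorname{Cov}v_k\preceq\gamma N_0\sum_{j<k}\nu^j\,I$.*

*Proof.* We have

$$v_k-C_{k-1}\cdots C_0v_0=\sum_{j<k}C_{k-1}\cdots C_{j+1}(v_{j+1}-C_jv_j).$$

The summands are martingale differences, so their covariances add. The $j$-th covariance is at most $\gamma\,\mathbb EN_j\,I\preceq\gamma\nu^jN_0I$. ∎

The next lemma adapts precision sampling (Andoni et al., 2011).

**Lemma S2** (Sampling a Product). *Let $\max\{1,\ell\}\le b\le n$. Given $x$, the vector $\mathcal S_{\|x\|^2/b}(\Delta x)$ can be computed, except with probability $1/n$, in expected time $O(nb\log^2n)$.*

*Proof.* Normalize $\|x\|=1$ and put $z=\Delta x$. Draw independent uniform variables $u_i\in(0,1)$. We must find and evaluate the coordinates with $u_i\le bz_i^2$.

Assign to row $i$ the power of two $\beta_i\in[64b/u_i,128b/u_i)$. If $\beta_i>n$, evaluate $z_i$ exactly.

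For each power of two $\beta\le n$, draw $O(\log n)$ independent copies of $\tilde x=\mathcal S_{1/\beta}(x)$. For each row with $\beta_i=\beta$, let $\tilde z_i$ be the median of the values $(\Delta\tilde x)_i$. Rows of $\Delta$ have norm at most one, so each value has mean $z_i$ and variance at most $1/\beta$. By Chebyshev's inequality and the usual bound for medians, with probability $1-1/n$ all these rows satisfy

$$|\tilde z_i-z_i|\le2/\sqrt{\beta_i}\le\tfrac14\sqrt{u_i/b}.$$

Now evaluate exactly every row with $|\tilde z_i|\ge\frac12\sqrt{u_i/b}$. This finds all remaining required rows. Every such row has $u_i\le16bz_i^2$, and the expected number of rows with that property is at most $16b$.

The estimates for row $i$ read $O(\log n)\,\mathbb E\min\{n,128b/u_i\}=O(b\log^2n)$ entries of $K$ in expectation. The term $LL^\top$ is applied to $O(\log^2n)$ vectors, at cost $O(n\ell)$ each. The failure event adds $O(n)$ to the expected time. ∎

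**Proof of Theorem 1.** We analyze Algorithm 1 with step 2 carried out exactly. This agrees with the actual run except with probability $m/n$.

We have $\mathbb Es=\Delta Wv$ and $\mathbb E[s-s'\mid s]=W^2s$, so both outputs are unbiased. By (3),

$$\operatorname{Cov}s\preceq\frac{\|v\|^2}bI,\qquad\mathbb E\|w\|^2\le\mathbb E\|V^\top s\|^2\le\Big(1+\frac\ell b\Big)\|v\|^2\le2\|v\|^2.$$

The law of total covariance gives $\operatorname{Cov}(s-s')\preceq(3\|v\|^2/b)I$. Hence each output has covariance at most $(3\|v\|^2/b)I$ and expected squared norm at most $(1+3n/b)\|v\|^2$.

Starting from $x$, a chain of $\lceil k/2\rceil\le m$ calls estimates $B^kx$. Apply Lemma S1 with $N_j=\|v_j\|^2$, $\gamma=3/b$ and $\nu=1+3n/b\le4n/b$. Then $\gamma\sum_{j<m}\nu^j=(\nu^m-1)/n$, and taking the inner product with $x$ proves the claim. ∎

**Upper bound in Theorem 2.** Take a best approximation $q$ of degree at most $2m$, and write $q(M)$ as a polynomial in $B$. Its coefficients do not depend on $n$. Choose

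$$b=\max\{\ell,\lceil Cn^{1-1/m}\rceil\}.$$

Each moment estimate has variance at most $(4/C)^m\|x\|^4$. For any fixed $\delta>0$, a large constant $C$ therefore gives $x^\top q(M)x$ to within $\delta\|x\|^2$ with probability $0.99$. Take $\delta=\varepsilon-E_{2m}(f)$. Stopping at 100 times the expected running time gives a worst-case time bound. ∎

**Upper bound in Theorem 3.** Let $k=2m+1$ and $x=\hat P^{-1/2}y$. Then $y^\top\hat K^{-1}y=x^\top M^{-1}x\ge\|x\|^2/\kappa$. Use the polynomial in (2), with $\delta=(\varepsilon-\varepsilon_k)/\kappa$ in the preceding argument. This gives $y^\top\hat K^{-1}y$ to relative error $\varepsilon$.

For the logarithm, parametrize $[1,\kappa]$ by $t=c|1-\rho e^{i\varphi}|^2$ with $c=(1+\sqrt\kappa)^2/4$. Then $t$ is affine in $\cos\varphi$, and

$$\log t=\log c-2\sum_{j\ge1}\frac{\rho^j}j\cos j\varphi,\qquad\text{so}\qquad E_{2m}(\log)\le\frac{2\rho^k}{k(1-\rho)}.$$

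We have $\rho^k\le\varepsilon_k\le1/4$ and $k\ge3$, and $k(1-4^{-1/k})$ increases with $k$. Hence

$$k(1-\rho)\ge3(1-4^{-1/3})>17/16\ge1+\rho^{2k}.$$

It follows that $E_{2m}(\log)\le\varepsilon_k<\varepsilon$.

For a vector $\zeta$ of independent random signs, $\zeta^\top(\log M)\zeta$ has mean $\operatorname{tr}\log M$ and variance at most $2n\log^2\kappa$. Estimate this quadratic form to within $\varepsilon'n$ for some $\varepsilon'\in(\varepsilon_k,\varepsilon)$, and add $\log\det\hat P$. This gives $\log\det\hat K$ to within $\varepsilon n$. ∎

## S2 A Comparison Lemma for Adaptive Queries

Consider a simple graph on $\{1,\dots,n\}\cup\{o,*\}$. Its vertices carry independent uniform signs $g_i$, and we write $g_S=\prod_{i\in S}g_i$. A query to an edge $e$ returns

$$Y_e=\theta_eg_e+\xi_e,$$

where the strengths $|\theta_e|\le1$ are known and the $\xi_e$ are independent standard Gaussians. Give edge $e$ the weight $\omega_e=61\theta_e^2\log n$. The weight of a path is the product of its edge weights.

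**Lemma S3** (Adaptive Path Bound). *A deterministic procedure queries distinct edges adaptively. Suppose that every edge set $Q$ it can produce satisfies the following two conditions:*

1. *$\sum_{e\in Q}\omega_e^2\le1/36$.*
2. *The simple paths from $o$ to $*$ in $Q$ have total weight at most $\Lambda$.*

*Then the laws of its transcript given $g_og_*=1$ and given $g_og_*=-1$ have total variation distance at most $(4\Lambda+12n^{-3})^{1/2}$.*

*Proof.* We compare the likelihood ratios with the correlations of a ferromagnetic Ising model on the queried edges.

*Likelihood ratios.* Use the reference measure under which all answers are pure noise, realized as unit-time increments of a Brownian motion $\mathsf B$. Pad the procedure with queries of strength zero, so that it ends at a fixed time $t_1\le n^2$. Let $e(t)$ be the query active at time $t$. This process is predictable. For each vertex set $S$, define

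$$Z_S(t)=\mathbb E_g\Big[g_S\exp\Big(\int_0^t\theta_eg_e\,d\mathsf B-\frac12\int_0^t\theta_e^2\,ds\Big)\Big].$$

Here $\mathbb E_g$ averages over the signs with the transcript held fixed. Writing $S'=S\triangle e(t)$, we have

$$dZ_S=\theta_eZ_{S'}\,d\mathsf B,\qquad Z_S(0)=\mathbf 1\{S=\emptyset\}.$$

The two transcript laws have densities $Z_\emptyset(t_1)\pm Z_{\{o,*\}}(t_1)$. Their distance is therefore $\mathbb E|Z_{\{o,*\}}(t_1)|$.

*Ising weights.* Let $\mathbb E_h$ average over independent signs of mean $h=n^{-4}$, and put

$$u_S(t)=\mathbb E_h\Big[g_S\exp\int_0^t\omega_eg_e\,ds\Big],\qquad\text{so that}\qquad\dot u_S=\omega_eu_{S'}.$$

The exponential expands as $\sum_Tc_T(t)g_T$ with $c_T\ge0$ and $c_\emptyset\ge1$. Thus $u_S=\sum_Tc_Th^{|S\triangle T|}$. In particular, $u_S\ge h^{n+2}$ and $u_{S'}\le n^8u_S$.

*A potential function.* Let $r=\lceil10\log n\rceil$, so that $\omega_e\ge6r\theta_e^2$. Define

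$$X_S=Z_S^2/u_S,\qquad\Psi=\sum_SX_S^r.$$

By Itô's formula, the drift of $X_S^r$ is at most

$$\frac{u_{S'}}{u_S}\Big(2r^2\theta_e^2X_S^{r-1}X_{S'}-r\omega_eX_S^r\Big)\le2r^2\theta_e^2\,\frac{u_{S'}}{u_S}\,X_S^{r-1}(X_{S'}-3X_S).$$

The right side is positive only if $X_S<X_{S'}/3$. It is therefore at most $2r^2n^83^{1-r}X_{S'}^r$. Since $S\mapsto S'$ is a bijection, the drift of $\Psi$ is at most $2r^2n^83^{1-r}\Psi$.

The stochastic integrals are martingales, because the $Z_S$ have moments of all orders and the $u_S$ are bounded below. Also $\Psi(0)=1$. Grönwall's inequality gives

$$\mathbb E\Psi(t_1)\le\exp(2r^2n^{10}3^{1-r})\le2.$$

Hence $\mathbb EX_{\{o,*\}}(t_1)\le2$. By Cauchy–Schwarz, the squared distance is at most $2\,\mathbb Eu_{\{o,*\}}(t_1)$.

*Bounding the Ising weight.* Fix the final edge set $Q$. The biased signs have density $\prod_i(1+hg_i)$, which is within $3n^{-3}$ of one. Therefore

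$$u_{\{o,*\}}\le c_{\{o,*\}}+3n^{-3}c_\emptyset.$$

The polynomial $F=\sum_{e\in Q}\omega_eg_e$ has degree two and $\|F\|_{L^2}\le1/6$. Hypercontractivity gives $\|F\|_{L^k}\le(k-1)\|F\|_{L^2}$ for $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Thus

$$c_\emptyset=\mathbb E_g\exp F\le\sum_{k\ge0}\frac{(k/6)^k}{k!}\le2.$$

Finally, expand $\exp F=\prod_e\cosh\omega_e\,(1+g_e\tanh\omega_e)$. The coefficient $c_{\{o,*\}}$ is a sum over edge sets whose odd-degree vertices are exactly $o$ and $*$. Each such set is the disjoint union of a simple path from $o$ to $*$ and a set with all degrees even. Since $\tanh\omega_e\le\omega_e$, we obtain $c_{\{o,*\}}\le\Lambda c_\emptyset$, which is the path bound of Fisher (1967).

Consequently $u_{\{o,*\}}\le2\Lambda+6n^{-3}$, which proves the lemma. ∎

## S3 Lower Bounds

### S3.1 Hiding a Tridiagonal Matrix

**Proposition S1.** *Fix $\eta\in(0,1/4)$. Let $1\le m\le2\log n$ and $d=2m-1$. Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,d$, with $I\preceq J\preceq\kappa I$. Here $\kappa$ may grow as $O(\log^2n)$. There are two distributions of pairs $(A,y)$, indexed by $\chi=\pm1$, with the following properties.*

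*(i) With probability $1-o(1)$, we have $A\succeq0$ and $A_{ii}\le1$, and there is a pair $(\tilde A,\tilde y)$ with*

$$\|A-\tilde A\|\le7\eta,\qquad\|y-\tilde y\|\le2\eta,\qquad0\preceq\tilde A\preceq(\kappa-1)I,$$

*such that, for every $f$,*

$$\tilde y^\top f(I+\tilde A)\tilde y=f(J)_{00}+f(J)_{dd}+2\chi f(J)_{0d}.\tag{S1}$$

*In particular, $\|\tilde y\|^2=2$.*

*(ii) For a constant $c_\eta>0$, an algorithm that sees $y$ and reads at most*

$$q=\frac{c_\eta\,n^{2-1/m}}{(m\kappa)^4(\log n)^{2+3/m}}$$

*entries of $A$ distinguishes the two distributions with advantage $o(1)$.*

*Proof.* Let $N=\lfloor n/(2m)\rfloor$ and $R=\lfloor N/\log^6n\rfloor$. Choose disjoint layers $V_0,\dots,V_d$ of $N$ indices each. Let $G_0,\dots,G_d$ be independent $N\times R$ matrices of random signs divided by $\sqrt N$. Let $G$ be the block diagonal matrix formed from them, padded with zero rows to height $n$.

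Let $\Xi$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. Let $\xi$ be standard Gaussian on $V_0\cup V_d$ and zero elsewhere. For signs $\chi_1,\dots,\chi_R$, put

$$A=G\big((J-I)\otimes I_R\big)G^\top+\eta\big(3I+\Xi/\sqrt n\big),$$

$$y=Gw+\frac{\eta\,\xi}{\sqrt N},\qquad w=\frac1{\sqrt R}\sum_{k=1}^R(e_0+\chi_ke_d)\otimes e_k.$$

The two distributions set all $\chi_k$ equal to $\chi$.

*Part (i).* With probability $1-o(1)$, we have $\|\Xi\|\le3\sqrt n$ and

$$\|G^\top G-I\|=O\big(\sqrt{R/N}\big)=O(\log^{-3}n).$$

The latter bound fails for a given block with probability at most $2e^{-R}$ (Vershynin, 2018, Theorem 4.6.1). On this event $A\succeq0$.

Let $\tilde G=G(G^\top G)^{-1/2}$, which is an isometry. Set

$$\tilde A=\tilde G\big((J-I)\otimes I_R\big)\tilde G^\top,\qquad\tilde y=\tilde Gw.$$

Then (S1) holds. The distance bounds follow from $\kappa\|G-\tilde G\|=o(1)$ and $\|\xi\|^2=(2+o(1))N$. The diagonal of $A$ is deterministic and at most $\kappa R/N+3\eta\le1$.

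*Part (ii).* Fix the algorithm's random choices, and change the signs $\chi_k$ one at a time. For the $k$-th change, reveal all columns of the $G_l$ except the $k$-th ones, and subtract their contributions. Write $g_i$ for the remaining unknown signs.

After rescaling, the observations have the form used in Lemma S3. An entry $(i,j)$ is a query to the edge $\{i,j\}$, of strength at most

$$\frac{\kappa\sqrt n}{\eta N}\le\frac{4m\kappa}{\eta\sqrt n}.$$

Its strength is zero unless $i$ and $j$ lie in equal or adjacent layers.

A label in $V_0$ is a query to $\{o,i\}$, and a label in $V_d$ is a query to $\{i,*\}$. Both have strength $1/(\eta\sqrt R)$, with $g_o=1$ and $g_*=\chi_k$. Flipping all signs preserves the observations, so fixing $g_o=1$ does not change the transcript law given $g_og_*$.

Entry edges thus have weight at most $\omega$, and label edges have weight $\omega_0$, where

$$\omega=\frac{1000(m\kappa)^2\log n}{\eta^2n},\qquad\omega_0=\frac{61\log n}{\eta^2R}.$$

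Choose $c_\eta$ so that $q\omega^2\le\frac1{80}(n\log^3n)^{-1/m}$. Then $\sum_{e\in Q}\omega_e^2\le q\omega^2+n\omega_0^2\le1/36$.

A path of positive weight from $o$ to $*$ consists of two label edges and a walk along at least $2m-1$ queried entries. A walk of length $2j-1$ is determined by its oriented edges in odd positions, so there are at most $(2q)^j$ of them. Likewise, there are at most $n(2q)^j$ walks of length $2j$. Since $\omega\ge1/n$, the total path weight is at most

$$\omega_0^2\Big(\frac1\omega+n\Big)\sum_{j\ge m}(2q\omega^2)^j\le4n\omega_0^2(2q\omega^2)^m\le\frac{4\omega_0^2}{\log^3n}.$$

By Lemma S3, the $R$ changes together move the transcript law by at most

$$R\Big(\frac{16\omega_0^2}{\log^3n}+\frac{12}{n^3}\Big)^{1/2}=O_\eta\big(\log^{-1/2}n\big)$$

in total variation. ∎

### S3.2 Three Choices of the Hidden Matrix

In each case we take $K=\sigma^2A$ and show that an accurate estimate reveals $\chi$. A successful algorithm would then have advantage $1/3-o(1)$, so it must exceed the query bound of Proposition S1.

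**Lower bound in Theorem 2.** By continuity, choose $\kappa'<\kappa$ such that the best approximation error $E$ of degree $d-1=2m-2$ on $[1,\kappa']$ still exceeds $\varepsilon$. We build $J$ from the points of equioscillation $t_0<\dots<t_d$, following the idea of Montanaro & Shao (2024).

Give $t_i$ a probability $p_i$ proportional to $1/\prod_{j\ne i}|t_i-t_j|$. The divided difference of order $d$ annihilates polynomials of degree less than $d$. Hence the function $t_i\mapsto(-1)^{d-i}$ is orthogonal to these polynomials in $L^2(p)$. It has norm one, so it is the $d$-th orthonormal polynomial.

Let $J$ represent multiplication by $t$ in the basis of orthonormal polynomials. It is tridiagonal, has spectrum in $[1,\kappa']$, and satisfies

$$|f(J)_{0d}|=\Big|\sum_ip_i(-1)^if(t_i)\Big|=E.$$

The two values in (S1) differ by $4E$, while the permitted error is $\varepsilon\|\tilde y\|^2=2\varepsilon<2E$.

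For a small fixed $\eta$, the spectrum of $M=I+A$ lies in $[1,\kappa]$ and this separation persists for $(A,y)$. Here we use that $f$ is continuous in spectral norm, uniformly in the dimension, as follows by approximating it with a polynomial. Proposition S1 now gives the bound with $x=y$. ∎

**Lower bound in Theorem 3.** Choose $\kappa'<\kappa$ with $\varepsilon<\varepsilon_d(\kappa')$, and put $z=(\kappa'+1)/(\kappa'-1)$. Let $P$ be the transition matrix of the simple random walk on the path $0,\dots,d$, and let $D$ be the degree matrix. Set

$$J=\tfrac{\kappa'-1}2\,D^{1/2}(zI-P)D^{-1/2}.$$

This matrix is symmetric and tridiagonal, with spectrum in $[1,\kappa']$.

By the Chebyshev recurrence, $zI-P$ maps the vector $(T_{d-l}(z))_{l=0}^d$ to a multiple of $e_0$. Therefore $(J^{-1})_{0d}=\varepsilon_d(\kappa')(J^{-1})_{00}$. By symmetry of the path, the values (S1) for $f(t)=1/t$ are

$$a_\pm=2(J^{-1})_{00}\big(1\pm\varepsilon_d(\kappa')\big).$$

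They satisfy $(1+\varepsilon)a_-<(1-\varepsilon)a_+$. For a small fixed $\eta$, the same holds for the actual values, and (1) holds with $\ell=0$.

Use the labels $n\sigma y$. The data-fit term becomes $n^2y^\top(I+A)^{-1}y$. All other terms in $\mathcal L$ and in the tolerance are $O(n)$. Hence the estimate reveals $\chi$. ∎

**Lower bound in Theorem 4.** Take $m=\lceil\log n\rceil$. Let $\mathsf L$ be the Laplacian of the path $0,\dots,d$, and put

$$D=\operatorname{diag}(1,\tfrac1d,\dots,\tfrac1d,1),\qquad J=I+d\,D^{-1/2}\mathsf LD^{-1/2}.$$

Then $I\preceq J\preceq(1+4d^2)I$, and $(J^{-1})_{0d}=x_d$ for $x=(D+d\mathsf L)^{-1}e_0$. Summing the equations for $x$ gives

$$d(x_{l-1}-x_l)=\sum_{k\ge l}D_{kk}x_k\quad(l\ge1),\qquad\sum_kD_{kk}x_k=1.$$

Thus $x$ is positive and decreasing, and $x_{l-1}\le(1+2/d)x_l$. It follows that $1\le3x_0\le3e^2x_d$, so $x_d>1/23$.

The two values of (S1) for $f(t)=1/t$ differ by more than $4/23$. The map $A\mapsto(I+A)^{-1}$ is 1-Lipschitz on positive semidefinite matrices, so the actual values differ from these by $O(\eta)$ with an absolute constant.

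With labels $n\sigma y$, the permitted error on this scale is $2\varepsilon+O(\eta)+o(1)$. For $\varepsilon\le1/30$ and a small absolute $\eta$, the estimate reveals $\chi$. Since $m\kappa=O(\log^3n)$ and $(n\log^3n)^{1/m}=O(1)$, Proposition S1 gives $\Omega(n^2/\log^{14}n)$. ∎

## S4 A Preconditioner for Every Kernel

Put $s=\sigma^{-2}\ge1$, $A=sK$ and $\Phi=A^{1/2}$. The columns $a_i$ of $\Phi$ satisfy $a_i^\top a_j=A_{ij}$ and $\|a_i\|^2\le s$. The algorithm uses them only through these inner products. We write $\|r\|_C^2=r^\top Cr$.

For $\mu\ge32s\log n$, sample each index independently with probability $\pi=32s\log n/\mu$. Let $D_\mu$ be diagonal, equal to $1/\pi$ on the sample and zero elsewhere. Then $\|D_\mu\|\le\mu$, and except with probability $2n^{-3}$,

$$\tfrac12(\mu I+A)\preceq\mu I+\Phi D_\mu\Phi\preceq2(\mu I+A).\tag{S2}$$

This follows from the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite matrices of norm at most $\delta$, with total mean $I_n$, lies between $I/2$ and $2I$ except with probability $2ne^{-1/(8\delta)}$. To apply it, conjugate by $(\mu I+A)^{-1/2}$, split the deterministic term into small pieces, and take $\delta=1/(32\log n)$.

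### S4.1 Applying the Preconditioner

**Lemma S4.** *Let $\lambda=\Theta(\log^2n)$. With probability $1-o(1)$, one can construct an index set $S$ of size $O(n/\log n)$ and a symmetric operator $Z$ such that*

$$\tfrac18(\lambda I+A)^{-1}\preceq Z\preceq(\lambda I+A)^{-1},\qquad Zr=\alpha r+\Phi h(r).$$

*Here $\alpha\in[0,1]$ is a known scalar, $h(r)$ is supported on $S$, and $\|h(r)\|\le n^{0.01}\|r\|_Z$. Given $A_{SS}$ and $(a_i^\top r)_{i\in S}$, computing $h(r)$ takes time $O(n^2/\log^2n)$.*

*Proof.* Let $\Gamma=4^{200}$ and $\mu_j=\Gamma^j\lambda$. Let $k$ be the first index with $\mu_k\ge ns$. Put

$$P_j=\mu_jI+\Phi D_j\Phi,$$

where $D_j=D_{\mu_j}$ for $j<k$ and $D_k=0$. With probability $1-o(1)$, every $P_j$ satisfies (S2); for $j=k$ this holds because $\|A\|\le ns$. Consequently

$$P_{j+1}/(4\Gamma)\preceq P_j\preceq4P_{j+1}.$$

Let $S_j$ be the union of the samples at levels $j$ and higher. By scalar Chernoff bounds, with probability $1-o(1)$ we have $|S_j|=O(\Gamma^{-j}n/\log n+\log^2n)$ for all $j$.

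*Construction.* We define operators with $P_j^{-1}/2\preceq Z_j\preceq P_j^{-1}$, starting from $Z_k=I/\mu_k$. To apply $Z_j$ to $r$, start at $x=0$ and perform $32\Gamma$ steps of

$$r'\gets r-P_jx,\qquad x\gets x+\tfrac14Z_{j+1}r'.$$

The eigenvalues of $\frac14Z_{j+1}P_j$ lie in $[1/(32\Gamma),1]$. Hence

$$Z_j=\big(I-(I-\tfrac14Z_{j+1}P_j)^{32\Gamma}\big)P_j^{-1}$$

is symmetric and satisfies the required bounds. Every iterate also obeys $\|x\|_{P_j}\le\|r\|_{P_j^{-1}}$.

Each step lowers $\|r'\|^2_{P_j^{-1}}$ by at least $\frac14\|r'\|^2_{Z_{j+1}}\ge\frac18\|r'\|^2_{P_{j+1}^{-1}}$. Summing over the steps and applying Cauchy–Schwarz gives

$$\sum_{\text{steps}}\|r'\|_{P_{j+1}^{-1}}\le16\sqrt\Gamma\,\|r\|_{P_j^{-1}}.\tag{S3}$$

*Coefficients.* Suppose $Z_{j+1}r'=\alpha_{j+1}r'+\Phi h_{j+1}(r')$, with $0\le\alpha_{j+1}\le1/\mu_{j+1}$ and $h_{j+1}(r')$ supported on $S_{j+1}$. Writing $x=\alpha r+\Phi h$, one step becomes

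$$\alpha\gets\alpha+\tfrac14\alpha_{j+1}(1-\mu_j\alpha),$$

$$h\gets\big(1-\tfrac14\alpha_{j+1}\mu_j\big)h-\tfrac14\alpha_{j+1}D_j\Phi x+\tfrac14h_{j+1}(r').$$

So $\alpha$ stays in $[0,1/\mu_j]$ and $h$ is supported on $S_j$.

We have $\|D_j\Phi x\|\le\sqrt{\mu_j}\,\|x\|_{P_j}$. Together with (S3), this proves by induction that

$$\|h_j(r)\|\le\gamma_j\mu_j^{-1/2}\|r\|_{P_j^{-1}},\qquad\gamma_k=0,\quad\gamma_j=4\gamma_{j+1}+8.$$

Thus $\gamma_0\le3\cdot4^k=O(n^{1/200})$. Taking $Z=Z_0/2$ and $S=S_0$ gives the stated operator and coefficient bounds.

*Time.* A step at level $j$ takes $O(1+|S_j|^2)$ operations apart from its recursive call. This includes forming the inner products that the call needs. The total is

$$O\Big(\sum_{j\le k}(32\Gamma)^{j+1}\Big(\frac{n^2}{\Gamma^{2j}\log^2n}+\log^4n\Big)\Big)=O\Big(\frac{n^2}{\log^2n}+n^{1.1}\Big).\qquad∎$$

### S4.2 Upper Bound in Theorem 4

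We first estimate $y^\top(I+A)^{-1}y$ to within $\varepsilon\|y\|^2$. Set

$$p=\Big\lfloor\frac{\log n}{50}\Big\rfloor,\qquad\lambda=\frac{p^2}{2\log^2(4/\varepsilon)},\qquad t=\frac s\lambda.$$

Fix $Z$ as in Lemma S4. In this section, let

$$U=Z^{1/2}\Phi,\qquad M=Z^{1/2}(I+A)Z^{1/2}=Z+UU^\top.$$

Then $\|U\|\le1$, the columns of $U$ have squared norm at most $t$, and $M$ has spectrum in $[1/(8\lambda),1]$. Also

$$y^\top(I+A)^{-1}y=\|y\|^2-y^\top U^\top M^{-1}Uy.$$

The subtracted term lies in $[0,\|y\|^2]$. After rescaling (2), we obtain a polynomial $q$ of degree less than $p$ such that replacing $M^{-1}$ by $q(M)$ changes this term by at most $\varepsilon\|y\|^2/2$.

We have $|q|\le5$ on $[1/4,1]$, so its coefficients in the basis $T_j((8x-5)/3)$ have magnitude at most $10$. By the Chebyshev recurrence, the absolute monomial coefficients of the $j$-th basis polynomial sum to at most $9^j$. Those of $q$ therefore sum to at most $2\cdot9^p$. It remains to estimate $y^\top U^\top M^kUy$ for $k<p$.

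**One Sampled Step.** We represent a vector $v=Uc$ by its sparse coefficient vector $c$, and assign it the size

$$N=\|v\|^2+n^{-0.02}\|c\|^2.$$

Lemma S4 gives $c'=\alpha c+h(\Phi c)$, which satisfies

$$Zv=Uc',\qquad z:=U^\top v=Ac',\qquad\|c'\|^2\le2n^{0.02}N.$$

Given a set $H$ of indices, form $\hat z$ as follows. Keep $z_i$ exactly for $i\in H$. For $i\notin H$, independently keep $z_i/t$ with probability $t$, and use zero otherwise. The new coefficients and vector are

$$c^+=c'+\hat z,\qquad v^+=Zv+U\hat z.$$

For every $H$, we have $\mathbb Ev^+=Mv$. The bound on the columns of $U$ gives $\mathbb E\|U(\hat z-z)\|^2\le\|z\|^2$, so $\mathbb E\|v^+\|^2\le2\|v\|^2$. Since $\|\hat z\|\le\|v\|/t$, we also have $n^{-0.02}\|c^+\|^2\le5N$. Hence

$$\mathbb EN^+\le7N,\qquad\operatorname{Cov}(\hat z\mid H)\preceq t^{-1}\max_{i\notin H}z_i^2\cdot I.\tag{S4}$$

**Finding the Large Coordinates.** Draw once a sample $T$ of size $\tilde O(\sqrt n)$ satisfying (S2) with $\mu=\sqrt n$. Let $\Pi$ be the projection onto the span of $\{a_i:i\in T\}$. The Nyström matrix

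$$A_0=\Phi\Pi\Phi=A_{:T}A_{TT}^+A_{T:}$$

can be set up and applied in time $\tilde O(n^{3/2})$. Compressing (S2) by $I-\Pi$ gives $\|A-A_0\|\le\sqrt n$. The residual $A-A_0$ is positive semidefinite with diagonal at most $s$, so its rows have squared norm at most $s\sqrt n$.

Let $\tilde z$ be the coordinatewise median of $O(\log n)$ independent copies of

$$A_0c'+(A-A_0)\,\mathcal S_\tau(c'),\qquad\tau=\|c'\|^2/n^{0.9}.$$

This takes time $\tilde O(n^{1.9})$ with high probability. Each copy has mean $z$ and coordinate variances at most $2sn^{-0.38}N$. Except with probability $1/n$, therefore, $\|\tilde z-z\|_\infty=O(n^{-0.19}\sqrt N)$.

Let $H$ consist of the $\lceil\sqrt n\rceil$ largest coordinates of $\tilde z$ in absolute value. Then

$$\max_{i\notin H}|z_i|\le n^{-1/4}\|z\|+2\|\tilde z-z\|_\infty=O\big(n^{-0.19}\sqrt N\big).$$

On the exceptional event, $\hat z$ is still unbiased and $z_i^2\le N$. Averaging (S4) over $H$ shows that both $\hat z$ and $v^+$ have covariance at most $n^{-1/3}NI$.

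**Error.** Start with $c=\hat y$, obtained by the same sampling rule with $H$ the $\lceil\sqrt n\rceil$ largest coordinates of $y$ in absolute value. This estimates $Uy$ and obeys the same bounds with $N_0=\|y\|^2$.

Perform $k$ steps, and take the inner product of $y$ with the next $\hat z$. Apply Lemma S1 to the chain of matrices $U,M,\dots,M,U^\top$. The result is unbiased for $y^\top U^\top M^kUy$ and has variance at most $7^{p+1}n^{-1/3}\|y\|^4$.

One run supplies the estimates for all $k<p$. By the triangle inequality in $L^2$, the estimate of $y^\top U^\top q(M)Uy$ has standard deviation at most

$$2\cdot9^p\cdot7^{(p+1)/2}\,n^{-1/6}\|y\|^2=O(n^{-0.1})\|y\|^2.$$

The total error is thus at most $\varepsilon\|y\|^2$ with probability $1-o(1)$.

**Cost.** Let $\mathcal I$ contain $S$ and all indices kept during the run. With probability $1-o(1)$,

$$|\mathcal I|=O\big(|S|+ptn+p\sqrt n\big)=O(n/\log n).$$

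Apart from the searches for $H$, the algorithm reads only $A_{\mathcal I\mathcal I}$, and each step takes time $O(n^2/\log^2n)$. There are $O(\log n)$ steps, which gives the stated bounds.

**The Log-Determinant.** We have

$$\log\det(I+A)=\int_0^1F(x)\,dx,\qquad F(x)=\operatorname{tr}A(I+xA)^{-1}=\frac{n-\operatorname{tr}(I+xA)^{-1}}x.$$

The function $F$ is nonnegative and decreasing, and $F(0)\le ns$. A right Riemann sum with $k_0=\lceil2s/\varepsilon\rceil$ nodes therefore has error at most $\varepsilon n/2$.

For a vector $\zeta$ of random signs, $\zeta^\top(I+xA)^{-1}\zeta$ is unbiased for $\operatorname{tr}(I+xA)^{-1}$ and has variance at most $2n$. At each node, estimate this form by applying the preceding algorithm to $xA$ with accuracy $\varepsilon/(4k_0)$. Since $x\ge1/k_0$, this gives $F(x)$ to within $\varepsilon n/2$ with probability $1-o(1)$. There are constantly many nodes. Adding $n\log\sigma^2$ gives $\log\det\hat K$ to within $\varepsilon n$. ∎

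## S5 Hyperparameter Optimization

**Proof of Corollary 1.** Fix a unit direction $v$, and put

$$x=\hat K^{-1/2}y,\qquad C_j=\hat K^{-1/2}(\partial_v^j\hat K)\hat K^{-1/2}\quad(j=1,2).$$

Then $\|x\|^2\le\|y\|^2/\sigma_0^2$, and $\|C_j\|\le\beta^j$ by (4). Differentiation gives

$$2\,\partial_v\mathcal L=x^\top C_1x-\operatorname{tr}C_1,\qquad2\,\partial_v^2\mathcal L=x^\top(C_2-2C_1^2)x-\operatorname{tr}(C_2-C_1^2).$$

Thus $|\partial_v\mathcal L|\le\beta s_y/2$ and $|\partial_v^2\mathcal L|\le3\beta^2s_y/2$.

A grid of covering radius $\varepsilon/\beta$ has constantly many points, and one of them is within $\varepsilon s_y/2$ of the maximum. Estimate $\mathcal L$ to within $\varepsilon s_y/4$ at each grid point, and return the point with the largest estimate.

For the gradient, use a one-sided difference of step $h$ in each coordinate, with likelihood estimates accurate to $h^2s_y$. The error in each coordinate is at most $(3\beta^2/4+2)hs_y$, so a small constant $h$ suffices.

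Both tasks use constantly many calls to Theorem 4. When preconditioners are supplied, use Theorem 3 instead, and reduce its failure probability by taking medians. ∎
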